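# Learning Sparse Boolean Polynomials under Worst-Case Noise: Optimal Sample Size and a Barrier for Symmetric Convex Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*— A polynomial $f$ on $\{-1,1\}^n$ with $s$ monomials is evaluated at $m$ uniformly random points. An adversary who has seen the points then perturbs the values by $\epsilon$ in root mean square. Negahban and Shah asked how small $m$ can be if $f$ is to be recovered with error $O(\epsilon)$, and proved that $\ell_1$ minimization succeeds with $O(s^2n)$ samples. Restricted isometry bounds give $O(sn\log^2 s)$. We show that the answer is $\Theta(sn)$ when $f$ is fixed before the points are drawn and $32\le s\le 2^{n/2}$. For a fixed approximately sparse $f$, our algorithm also improves their approximation factor $(n/m)^{1/4}$ to $(n/m)^{1/2}$, and this exponent is optimal. We then give an example on which a large class of convex programs fails. For large $s$, and $n$ large in terms of $s$, minimizing a symmetric convex penalty whose only minimizer is zero, under a least-squares constraint, requires $\Omega(sn\log s)$ samples. This holds even if the penalty and the constraint radius are chosen with knowledge of $f$ and the data.**

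## I. Introduction.

A function $f:\{-1,1\}^n\to\mathbb R$ is an *$s$-sparse polynomial* if it has the form

$$f(x)=\sum_{J\in S}\alpha_J\chi_J(x),\qquad \chi_J(x)=\prod_{i\in J}x_i,$$

where $S$ is a family of at most $s$ subsets of $[n]$. A function of $d$ unknown variables is an example with $s=2^d$.

Negahban and Shah [1] studied how to learn $f$ from $m$ random evaluations carrying arbitrary noise of root mean square $\epsilon$. Their estimate $\widehat\alpha$ has the least $\ell_1$ norm among all coefficient vectors that fit the data to within $\epsilon$. For any function $f$, any $S$ of size $s$, and $m\ge 4096s^2n$, they proved that with high probability

$$\|\widehat\alpha-\alpha\|_2\le 4\epsilon+8\|\alpha_{S^c}\|_1(n/m)^{1/4}. \tag{1}$$

Without noise, the optimal sample size for a fixed sparse $f$ is known to have order $sn$. The upper bound is due to Candès and Plan [2] and the lower bound to Haviv and Regev [3]; see also Ye [4].

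With worst-case noise there has been a gap. At $O(sn)$ samples, dual certificates give error $O(\sqrt s\,\epsilon)$ [5, Ch. 12]. The sharper bounds in [2] require noise that is weakly correlated with every monomial, and they lose a factor of up to $n^2$. To our knowledge, the best published sample size for error $O(\epsilon)$ is $O(sn\log^2s)$, which follows from the restricted isometry property [6]. That approach cannot reach $O(sn)$. Błasiok, Lopatto, Luh, Marcinek and Rao [7] showed, for a wide range of $s$, that some nonzero $s$-sparse polynomial vanishes on the whole sample unless $m=\Omega(sn\log s)$.

### A. Summary of results.

Theorem 1 gives an algorithm that, for each fixed $f$, satisfies a bound of the form (1) with $sn$ in place of $s^2n$ and with exponent $1/2$ in place of $1/4$. Proposition 1, a variant of the example in [3], shows that no estimator improves either order.

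Theorem 2 is our main lower bound. It shows that changing the $\ell_1$ norm to another symmetric convex penalty cannot achieve this sample size. The target is simply $x_1+\dots+x_s$. For large $s$ and $n$ large in terms of $s$, one noise vector defeats all such penalties simultaneously. Earlier barriers for convex or separable penalties concern constant-factor gaps for Gaussian designs [8] or specially constructed designs [9]. Here the design is the uniform sample and the gap is unbounded.

The upper bound rests on an isometry estimate in which one vector has a fixed support and the other is any sparse vector. This estimate holds with $O(sn)$ samples despite the sparse kernel vectors. A small semidefinite program uses it to discard false monomials. For the lower bound, we place the noise on a subspace that the sample rarely visits. A symmetric convex penalty must then either fit the noise with large false coefficients or shrink the true coefficients too much.

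## II. Setup and problem statement.

### A. Notations.

Put $N=2^n$. Vectors in $\mathbb R^N$ are indexed by subsets of $[n]$. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. For a matrix, a subscript selects columns. We write $\|\cdot\|$ for the Euclidean norm, $u\circ v$ for the entrywise product, and $P_H$ for orthogonal projection onto $H$.

### B. Fourier representation.

The monomials $\chi_J$ are orthonormal under the uniform measure. Every $f$ therefore has a unique coefficient vector $\alpha\in\mathbb R^N$, and

$$\mathbb E f(x)^2=\|\alpha\|^2,\qquad \max_x|f(x)|\le\|\alpha\|_1.$$

We regard the subsets of $[n]$ as a vector space over $\mathbb F_2$, with symmetric difference as addition.

### C. Observation model.

The points $x^1,\dots,x^m$ are independent and uniform. Let $a_J=(\chi_J(x^i))_{i\le m}$, and let $\Phi$ be the matrix with columns $\Phi_J=a_J/\sqrt m$. After dividing the labels by $\sqrt m$, we observe

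$$y=\Phi\alpha+e,\qquad \|e\|\le\epsilon. \tag{2}$$

The noise $e$ may depend on $f$ and on all the sample points.

### D. Problem statement.

We seek the smallest $m$ for which some estimator has the following property: for each $s$-sparse $f$, with high probability over the points, its error is $O(\epsilon)$ for every noise vector in (2).

The good event may depend on $f$. The proof in [1] gives one event valid for all $f$, but [7] rules out that stronger guarantee at $m=O(sn)$.

## III. Results.

### A. Recovery algorithm.

The algorithm has a sparsity parameter $s_*$ and does not use $\epsilon$. Set

$$\delta_0=\frac1{204},\qquad k=\frac{16s_*}{\delta_0^2},\qquad B=\begin{pmatrix}\Phi\\ \delta_0I\end{pmatrix}.$$

Start from $\alpha^0=0$ and repeat the following steps.

1. **Fit.** Run $k$ steps of orthogonal matching pursuit with matrix $B$ and target $d=(y-\Phi\alpha^t,\,0)$. Each step adds a column having the largest absolute inner product with the residual, and refits by least squares. Call the resulting coefficient vector $v$. Put $\beta=\alpha^t+v$ and $T=\operatorname{supp}\beta$.

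2. **Filter.** Find weights $\pi\in[0,1]^T$ that solve
$$\max\ \sum_{J\in T}\pi_J\beta_J^2\quad\text{such that}\quad \operatorname{diag}(\pi)\preceq4B_T^\top B_T. \tag{3}$$

3. **Truncate.** Let $\alpha^{t+1}$ keep the $s_*$ entries of $\pi\circ\beta$ that are largest in absolute value.

A round uses $O(s_*)$ fast Walsh–Hadamard transforms and least-squares fits, and one semidefinite program of size $O(s_*)$. Its cost is thus polynomial in $2^n$ and $m$. The proof shows that solving (3) to additive accuracy $\zeta^2$ adds at most $2\zeta$ to the error of that round.

The outer loop follows CoSaMP [10]. Reweighting under a spectral constraint is an idea from robust statistics [11], applied here to monomials instead of observations.

### B. Sample complexity.

**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $m\ge C_0n$ and $s_*=\min\{N,\lfloor m/(C_0n)\rfloor\}$. Fix any function $f$. With probability at least $1-2\cdot4^{-n}$,*

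$$\|\alpha^t-\alpha\|\le 2^{-t}\|\alpha\|+C\epsilon+C\|\alpha_{S^c}\|_1\sqrt{n/m} \tag{4}$$

*for every noise vector in (2), every $t\ge0$, and every $S$ with $m\ge2C_0|S|n$.*

The first term falls below $\epsilon$ after $\log_2(\|\alpha\|/\epsilon)$ rounds. Every limit point of the iterates satisfies (4) without that term.

**Proposition 1.** *Let $n\le m\le n2^{n/2}/32$. For every estimator there is a polynomial with $\|\alpha\|_1=1$ and fewer than $32m/n$ monomials on which, from noiseless data, the estimator has error at least $\frac18\sqrt{n/m}$ with probability at least $1/2$.*

Thus $\Omega(sn)$ samples are necessary for $32\le s\le2^{n/2}$. Taking $S=\emptyset$ also shows that the last term of (4) has the optimal order.

Call $R:\mathbb R^N\to\mathbb R$ a *symmetric penalty* if it is convex, is invariant under permutations and sign changes of the coordinates, and satisfies $R(\beta)>R(0)$ for $\beta\ne0$. Consider the program

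$$\widehat\beta\in\arg\min R(\beta)\quad\text{such that}\quad\|\Phi\beta-y\|\le\lambda_0. \tag{5}$$

The program of [1] has $R=\|\cdot\|_1$ and $\lambda_0=\epsilon$. A minimizer of $R$ plus an increasing function of the residual norm also solves (5) for some $\lambda_0$. Hence (5) includes the Lasso, the square-root Lasso, the elastic net and SLOPE, with any tuning.

**Theorem 2.** *There are absolute constants $c>0$ and $s_0$ such that the following holds for $s\ge s_0$ and $n\ge n_0(s)$. Let*

$$f=x_1+\dots+x_s,\qquad 0<\epsilon\le1/s,\qquad 2sn\le m\le c\,sn\ln s.$$

*With probability at least $0.9$, there is a noise vector of norm $\epsilon$ for which every solution of (5), for every symmetric penalty $R$ and every $\lambda_0\ge0$, satisfies*

$$\|\widehat\beta-\alpha\|\ge\frac1{125}\Big(\frac{sn\ln s}{m}\Big)^{1/4}\epsilon. \tag{6}$$

Smaller samples do not help. For $sn/32<m<2sn$, apply Theorem 2 with $\lfloor s/64\rfloor$ in place of $s$. For $m\le sn/32$, use Proposition 1. Consequently, for large $s$ and $n$ large in terms of $s$, programs of the form (5) need $\Omega(sn\log s)$ samples to guarantee error $O(\epsilon)$.

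## IV. Proof of Theorem 1.

All the randomness needed for exactly sparse polynomials enters through one lemma, proved in the Appendix.

**Lemma 1.** *For each $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. Let $1\le s\le N$, fix $S$ with $|S|\le s$, and let $m\ge C_\delta sn$. With probability at least $1-4^{-n}$,*

$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\delta\|u\|\big(\|v\|+\|\Phi v\|\big) \tag{7}$$

*for all $u$ supported on $S$ and all $s$-sparse $v$.*

The closest earlier statement is the weak restricted isometry property [2, Theorem 2.7]. At $m$ of order $sn$, it allows about $s/n^4$ arbitrary columns in addition to $S$. Lemma 1 allows $s$ such columns, but asserts no isometry among them.

Let $S_*$ index the $s_*$ largest coefficients of $f$ in absolute value. Apply Lemma 1 to $S_*$, with $\delta=\delta_0$ and sparsity $\min\{N,k+2s_*\}$. This is permitted if $C_0$ is large enough.

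Taking $v=u$ in (7) gives $\|\Phi u\|\le(1+\delta_0)\|u\|$. Taking $u=v_{S_*}$ then gives $\|v_{S_*}\|\le(1+2\delta_0)\|\Phi v\|+\delta_0\|v\|$. Therefore

$$\|Bu\|\le2\|u\|,\qquad \|v_{S_*}\|\le2\|Bv\| \tag{8}$$

for all $u$ supported on $S_*$ and all $(k+2s_*)$-sparse $v$.

We also use the following bound of Barron, Cohen, Dahmen and DeVore [12], whose short proof is recalled in the Appendix.

**Proposition 2.** *The vector $v$ computed in Step 1 satisfies, for every $v^*$,*

$$\|Bv-d\|^2\le\|Bv^*-d\|^2+8\|v^*\|_1^2/k.$$

Suppose first that $\alpha$ is supported on $S_*$, and put $r_t=\|\alpha^t-\alpha\|$. For $v^*=\alpha-\alpha^t$ we have

$$\|Bv^*-d\|^2\le\epsilon^2+\delta_0^2r_t^2,\qquad \|v^*\|_1^2\le2s_*r_t^2.$$

Proposition 2 gives $\|Bv-d\|^2\le\epsilon^2+2\delta_0^2r_t^2$. Hence $\Delta=\beta-\alpha=v-v^*$ satisfies

$$\|B\Delta\|\le\rho:=2\epsilon+3\delta_0r_t.$$

By (8), $\|\Delta_{S_*}\|\le2\rho$. Since $\Delta-\Delta_T=\Delta_{S_*\setminus T}$, (8) also gives $\|B\Delta_T\|\le5\rho$. The constraint in (3) now implies

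$$\sum_{J\in T\setminus S_*}\pi_J\beta_J^2\le\sum_{J\in T}\pi_J\Delta_J^2\le100\rho^2.$$

By (8), the indicator of $T\cap S_*$ is feasible for (3). Comparing it with the maximizer yields

$$\sum_{J\in T\cap S_*}(1-\pi_J)\beta_J^2\le\sum_{J\in T\setminus S_*}\pi_J\beta_J^2\le100\rho^2.$$

As $0\le\pi_J\le1$, these two bounds give $\|\pi\circ\beta-\beta_{S_*}\|^2\le200\rho^2$. Thus $\|\pi\circ\beta-\alpha\|\le17\rho$. Truncation at most doubles the distance to an $s_*$-sparse vector, so

$$r_{t+1}\le34\rho=68\epsilon+r_t/2,\qquad r_t\le2^{-t}\|\alpha\|+136\epsilon. \tag{9}$$

For general $f$, we treat the tail $\alpha'=\alpha_{S_*^c}$ as noise. Assume $\alpha'\ne0$, so that $s_*=\lfloor m/(C_0n)\rfloor$. Let $g$ be the polynomial with coefficients $\alpha'$. The variable $Y=g(x)^2/\|\alpha'\|_1^2$ lies in $[0,1]$, so $\mathbb Ee^Y\le e^{2\mathbb EY}$. By Markov's inequality, with probability at least $1-4^{-n}$,

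$$\|\Phi\alpha'\|^2\le2\|\alpha'\|^2+\|\alpha'\|_1^2\,\frac{n\ln4}{m}.$$

Every $S$ allowed in the theorem has $|S|\le s_*/2$. Therefore $\|\alpha'\|_1\le\|\alpha_{S^c}\|_1$ and $\|\alpha'\|_\infty\le2\|\alpha_{S^c}\|_1/s_*$. It follows that both $\|\alpha'\|$ and $\|\Phi\alpha'\|$ are $O(\|\alpha_{S^c}\|_1\sqrt{n/m})$. Applying (9) to $\alpha_{S_*}$ with noise $e+\Phi\alpha'$ proves Theorem 1. ∎

*Remark.* If computation is ignored, the noise constant for a fixed $s$-sparse $f$ can be brought arbitrarily close to $1$ with $O(sn)$ samples. Fix $\delta<1/2$, and call a support of size at most $s$ good if (7) holds for it and all $2s$-sparse $v$. Let $v$ be supported on the union of two good supports $S,S'$. Applying (7) to $u=v_S$ and $u=v_{S'\setminus S}$ gives $\|\Phi v\|\ge(1-\sqrt2\delta)\|v\|$.

Thus $\Phi\alpha\mapsto\alpha$ is $(1-\sqrt2\delta)^{-1}$-Lipschitz on vectors with good support. As in [13], Kirszbraun's theorem extends this map to all of $\mathbb R^m$ with the same constant. No constant below $1$ is possible, since the constant functions $\pm\epsilon$ can both produce $y=0$.

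## V. Proof of Theorem 2.

Here $S=\{\{1\},\dots,\{s\}\}$. The number $s$ is fixed and large, and $o(1)$ refers to $n\to\infty$, uniformly over the allowed $m$.

Let $Q=2^r$ be the least power of two that is at least $16m/(n\ln s)$, and put $\kappa=(Q/s)^{1/4}$. With $c=26^{-4}/32$ we have

$$\frac1{\ln s}\le\kappa^4\le\frac{32m}{sn\ln s},\qquad \kappa\le\frac1{26},\qquad \frac mQ\le\frac{rn}8. \tag{10}$$

The last inequality uses $Q\ge\sqrt s$. Call the last $\lceil\kappa^2m\rceil$ sample points the second batch, and the others the first batch.

For an $r$-dimensional space $V$ of subsets of $\{s+1,\dots,n\}$, let

$$W_V=\{x:\chi_J(x)=1\text{ for all }J\in V\}.$$

The indicator of $W_V$ is $Q^{-1}\sum_{J\in V}\chi_J$. The next lemma is the phenomenon found in [7]. We prove it in the Appendix for our range of parameters.

**Lemma 2.** *With probability $1-o(1)$, some $W_V$ contains no point of the first batch.*

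Choose such a $V$ as a function of the last $n-s$ coordinates of the first batch, or an arbitrary $V$ if none exists. Let $P$ index the points of the second batch that lie in $W_V$. Each index enters $P$ independently with probability $1/Q$, whatever the first batch is. Our noise is

$$e=\epsilon e_0,\qquad e_0=\mathbf 1_P/\sqrt{|P|}.$$

Let $H$ be the column space of $\Phi_S$, and let $L=H+\mathbb Re_0$. Define the exceptional family

$$\mathcal E=\{J_0\cup J_1:J_0\subset[s],\ J_1\in V\}.$$

It contains $S$, and its size is bounded in terms of $s$. The following facts hold with probability $1-o(1)$.

- The sample points are distinct, so $\Phi$ has full row rank. Also $|P|=(1+o(1))\kappa^2m/Q$.
- For $J\in\mathcal E$ with $J_0\neq\emptyset$, the averages of $\chi_J$ over the sample and over $P$ are $o(1)$. This holds because the first $s$ coordinates of the points are independent of the remaining coordinates, which determine $V$ and $P$.
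- Every nonconstant monomial has sample average at most $2\sqrt{n/m}$ in absolute value. This follows from Hoeffding's inequality and a union bound, as in [1].

In particular, the Gram matrix of $e_0$ and the columns of $\Phi_S$ is $I+o(1)$. We also have $e_0=\Phi z$, where $z=Q^{-1}\sqrt{m/|P|}\,\mathbf 1_V$ vanishes on $S$. For all $h\in H$,

$$\|z\|_1=(1+o(1))\kappa\sqrt s,\qquad \|\Phi_{\mathcal E}^\top e_0\|\le2\kappa,\qquad \|\Phi_{\mathcal E\setminus S}^\top h\|\le2\kappa^2\|h\|. \tag{11}$$

For the second bound, only the $Q$ indices in $V$ contribute more than $o(1)$, and each of these entries equals $\sqrt{|P|/m}$. For the third, write $h=\sum_i h_i\Phi_{\{i\}}$. Up to $o(\|h\|)$, the only nonzero entries are at $\{i\}\cup J_1$ with $\emptyset\ne J_1\in V$, and they equal $h_i$ times the sample average of $\chi_{J_1}$. The bound follows from $2\sqrt{Qn/m}\le\sqrt2\kappa^2$.

We must also exclude solutions that absorb the noise in very many tiny coefficients. For a family $\mathcal A$, define

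$$T_j(w;\mathcal A)=\max_{U\subset\mathcal A,\ |U|\le j}\ \sum_{J\in U}|\langle w,\Phi_J\rangle|.$$

**Lemma 3.** *With probability at least $0.95-o(1)$, for all unit $b\in L$, all $w\in\mathbb R^m$, and all $1\le j\le N-s$,*

$$\|P_Hw\|\;T_j(b;\mathcal E^c)\le(1+\kappa^2)\,T_j(w;S^c).$$

The proof is in the Appendix. Assume all the events above, and let $\widehat\beta$ solve (5). If $\|\widehat\beta-\alpha\|\ge1/2$, then (6) follows from $\epsilon\le1/s$. We may therefore assume that the entries of $\widehat\beta$ exceed $1/2$ on $S$ and have absolute value below $1/2$ elsewhere.

Decrease $\lambda_0$ to $\|y-\Phi\widehat\beta\|$. The image under $\Phi$ of $\{R<R(\widehat\beta)\}$ is nonempty, open and convex, and it misses the closed ball of radius $\lambda_0$ about $y$. By separation and taking closures, there is a unit vector $w$ with

$$\langle w,\Phi\beta\rangle\le\langle w,y\rangle-\lambda_0\quad\text{whenever }R(\beta)\le R(\widehat\beta).$$

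Taking $\beta=\widehat\beta$ shows that $y-\Phi\widehat\beta=\lambda_0w$. Put $q=\Phi^\top w\neq0$. Then $\widehat\beta$ maximizes $\langle q,\cdot\rangle$ among its own signed permutations. In particular, $\min_{J\in S}|q_J|\ge\max_{J\notin S}|q_J|$. Hence $\xi:=\|P_Hw\|$ lies in $(0,1]$, and (11) gives

$$\langle w,e_0\rangle=\langle q,z\rangle\le\frac{\|q_S\|}{\sqrt s}\|z\|_1\le2\kappa\xi. \tag{12}$$

Set $\Delta=(\widehat\beta-\alpha)/\epsilon$, $D=\|\Delta\|$, $u=\Delta_{S^c}$, $h=-\Phi\Delta_S$ and $\lambda=\lambda_0/\epsilon$. The residual identity becomes

$$\Phi u+\lambda w=e_0+h. \tag{13}$$

Taking the inner product with $w$ and using (12), we obtain

$$\langle q,u\rangle/\xi+\lambda\le2\kappa+\|h\|. \tag{14}$$

Let $u_1^*\ge u_2^*\ge\cdots$ be the absolute values of the entries of $u$. Maximality under signed permutations of $S^c$, followed by summation by parts, gives

$$\langle q,u\rangle=\sum_{j\le N-s}(u_j^*-u_{j+1}^*)\,T_j(w;S^c).$$

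The same sum with $T_j(b;\mathcal E^c)$ is an upper bound for $\langle b,\Phi u_{\mathcal E^c}\rangle$. By Lemma 3, every unit $b\in L$ therefore satisfies

$$\langle b,\Phi u_{\mathcal E^c}\rangle\le(1+\kappa^2)\langle q,u\rangle/\xi. \tag{15}$$

Now take the inner product of (13) with $e_0+h$, and put $M=\|e_0+h\|$. We bound the contribution of $u_{\mathcal E}$ by (11), and the rest by (14) and (15). This yields

$$M^2\le(1+\kappa^2)M(2\kappa+\|h\|)+D(2\kappa+2\kappa^2\|h\|).$$

On the other hand, $|\langle e_0,h\rangle|\le\kappa\|h\|$ for large $n$, so

$$M^2-M\|h\|\ge\tfrac12(M^2-\|h\|^2)\ge\tfrac12-\kappa\|h\|.$$

Let $X=\kappa(1+2D)$. Since $\|h\|\le2D$, each of $\kappa M$, $\kappa\|h\|$ and $2\kappa D$ is at most $X$. The last two displays give $1/2\le6X+2X^2$, and hence $X\ge1/13$. By (10),

$$D\ge\frac1{52\kappa}\ge\frac1{125}\Big(\frac{sn\ln s}{m}\Big)^{1/4}.$$

This proves Theorem 2. ∎

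## VI. Discussion.

For a fixed sparse polynomial, robustness to worst-case noise costs only a constant factor in sample size. In the range of Theorem 2, symmetric convex penalties pay a further factor of order at least $\log s$.

The proof of Theorem 1 uses only independent samples of orthonormal functions with values $\pm1$. It therefore applies to any known dictionary of $N'\ge2$ monomials, with $\log_2N'$ in place of $n$. This improves the corresponding bound in [1] from $O(s^2\log N')$ to $O(s\log N')$ for a fixed target.

Theorem 2 is asymptotic, and we have not optimized its constants. It does not cover nonsymmetric penalties or procedures that process the solution of (5) further. We do not know whether it holds when $n$ is comparable to $\log s$.

## Appendix

**Proof of Proposition 1.** Choose $d$ with $16m/n\le2^d<32m/n$, so that $d\le n/2$. Let

$$f=\mathbf 1\{x_1=\dots=x_d=1\}\,\chi_J,$$

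where $J$ is a uniformly random subset of the last $n-d$ variables. This polynomial has $2^d$ coefficients, each equal to $2^{-d}$. Distinct choices of $J$ give polynomials at distance $2^{(1-d)/2}>\frac14\sqrt{n/m}$.

With probability at least $3/4$, at most $n/4$ sample points lie in the subcube. Each imposes one linear equation on $J$, and the other points impose none. Given such data, $J$ is uniform on at least $2^{n/4}$ candidates. An estimate is within $\frac18\sqrt{n/m}$ of at most one of them. The hypotheses force $n\ge10$, so the average failure probability is at least $\frac34(1-2^{-n/4})\ge\frac12$. Some fixed $J$ attains this bound. ∎

**Proof of Proposition 2.** Let $z_j$ be the residual after $j$ steps. Put $g_j=\|z_j\|^2-\|d-Bv^*\|^2$ and $c_j=\|B^\top z_j\|_\infty$. By orthogonality of the residual,

$$\|z_j\|^2=\langle z_j,d\rangle\le c_j\|v^*\|_1+\tfrac12\|z_j\|^2+\tfrac12\|d-Bv^*\|^2.$$

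Thus $g_j\le2c_j\|v^*\|_1$. The columns of $B$ have squared norm at most $2$, so $g_{j+1}\le g_j-c_j^2/2$. If $g_k>0$, these inequalities give $1/g_{j+1}\ge1/g_j+1/(8\|v^*\|_1^2)$ for all $j<k$. Summing proves the claim. ∎

**Proof of Lemma 1.** We use symmetrization with a quadratic offset, as in [14], and a decomposition into level sets, as in [15], [6]. A greedy encoding and a single potential function then prevent losses from accumulating over the levels.

Since $\ln m\le n+\ln(m/s)$, taking $C_\delta$ large makes $s(n+\ln m)/m$ as small as we wish in terms of $\delta$. Put $p=4^{-n}/m$.

*Symmetrization.* Let $u$ range over vectors supported on $S$ with $\|u\|\le1$, and let $v$ range over vectors with $\|v\|_1\le\sqrt s$. In this proof, $f$ and $g$ denote the polynomials with coefficients $u$ and $v$. Define

$$Z=\sup_{u,v}\Big[\langle\Phi u,\Phi v\rangle-\langle u,v\rangle-\frac\delta2\big(\|\Phi v\|^2+\|v\|^2\big)\Big].$$

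If $Z\le\delta/2$, then (7) follows by scaling a sparse $v$ so that $\|v\|+\|\Phi v\|=1$. For independent uniform signs $\xi_i$, let

$$Z'=\sup_{u,v}\frac1m\sum_i\Big[\xi_if(x^i)g(x^i)-\frac\delta2g(x^i)^2\Big].$$

Write the population terms in $Z$ as expectations over an independent copy of the sample, and swap each point with its copy at random. The quadratic terms are unchanged by the swaps. Jensen's inequality then gives $\mathbb E\varphi(Z)\le\mathbb E\varphi(2Z')$ for every nondecreasing convex $\varphi$. Taking $\varphi(z)=(z-\delta/4)_+$ and using $Z'\le s$, we get

$$\mathbb P(Z>\delta/2)\le(8s/\delta)\,\mathbb P(Z'>\delta/8).$$

It is therefore enough to prove $\mathbb P(Z'>\delta/8)\le2p$.

Consider independent positive semidefinite matrices of order at most $s$, each of norm at most $s/m$, whose sum has mean $I$. By the matrix Chernoff bound [16], their sum has norm above $4$ with probability at most $s(e^3/256)^{m/s}\le p$. We may thus fix sample points for which $\|\Phi u\|\le2\|u\|$ on $S$. Write $\mathbf f=(f(x^i))_{i\le m}$, so that $\|\mathbf f\|^2\le4m$.

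*Encoding the levels of $f$.* Put $\mu=\delta/20$ and $\sigma_j=2^{-j}\sqrt s$. Let $\ell$ be the least integer with $\sigma_\ell\le\mu$. Then $2^\ell\le m$. Let $K_i=\sum_{J\in S}\chi_J(x^i)\chi_J$.

Starting from $h=0$, perform stages $j=1,\dots,\ell$. In stage $j$, as long as some $i$ has $|f(x^i)-h(x^i)|>\mu\sigma_j$, take the first such $i$ and update

$$h\leftarrow h+\operatorname{sign}\big(f(x^i)-h(x^i)\big)\,\mu\sigma_jK_i/s.$$

We have $\mathbb E[(f-h)K_i]=f(x^i)-h(x^i)$ and $\mathbb EK_i^2\le s$. Each update therefore lowers $\mathbb E(f-h)^2$ by at least $\mu^2\sigma_j^2/s$. If stage $j$ makes $k_j$ updates, then

$$\sum_jk_j\sigma_j^2\le s/\mu^2. \tag{16}$$

Let $h_j$ be the polynomial at the end of stage $j$. Let $E_j$ consist of the indices outside $E_1\cup\dots\cup E_{j-1}$ at which $|h_j(x^i)|>\sigma_j$. Let $\mathbf f_j\in\mathbb R^m$ equal $h_j(x^i)$ on $E_j$ and zero elsewhere.

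For $i\in E_j$ we have $(1-\mu)\sigma_j\le|f(x^i)|\le2(1+\mu)\sigma_j$. For $i$ in none of the sets we have $|f(x^i)|\le2\mu$. With $\bar{\mathbf f}=\sum_j\mathbf f_j$, it follows that

$$\|\mathbf f_j\|_\infty\le3\sigma_j,\qquad \|\mathbf f-\bar{\mathbf f}\|^2\le4\mu^2(\|\mathbf f\|^2+m)\le20\mu^2m,\qquad \|\bar{\mathbf f}\|^2\le9m. \tag{17}$$

Record each update by its index and sign, and mark the end of each stage. The record $\omega_j$ of the first $j$ stages is a word over $2m+1$ letters. It determines $E_1,\dots,E_j$ and $\mathbf f_1,\dots,\mathbf f_j$. By (16),

$$\sum_j\sigma_j^2|\omega_j|\le\frac43\sum_j\sigma_j^2(k_j+1)\le2s/\mu^2. \tag{18}$$

*Correcting the signs.* For a fixed $\theta>0$, define the convex function

$$F(b)=\sum_J\cosh(\theta\langle b,a_J\rangle).$$

For every possible record $\omega_j$ we define a vector $b_j$ recursively, starting from $b_0=0$. Let

$$\mathcal C=\big\{z\in\mathbb R^{E_j}:F(b_{j-1}+z\circ\mathbf f_j)\le2e^{\theta^2\|\mathbf f_j\|^2/2}F(b_{j-1})\big\}.$$

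Let $z_j$ be the point of this closed convex set nearest to $\xi_{E_j}$, and set $b_j=b_{j-1}+z_j\circ\mathbf f_j$.

For a fixed record, $b_{j-1}$ depends only on signs outside $E_j$. Conditionally on those signs,

$$\mathbb EF(b_{j-1}+\xi\circ\mathbf f_j)\le e^{\theta^2\|\mathbf f_j\|^2/2}F(b_{j-1}),$$

so $\xi_{E_j}\in\mathcal C$ with probability at least $1/2$. Talagrand's inequality [17] states that, for a uniform sign vector $\xi$ and a convex set $\mathcal C$,

$$\mathbb P(\xi\in\mathcal C)\;\mathbb P(\operatorname{dist}(\xi,\mathcal C)>r)\le e^{-r^2/16}.$$

The sum of $(4m+2)^{-|\omega|}$ over all nonempty words is $1$. By a union bound, with probability at least $1-p$ every possible record satisfies

$$\|z_j-\xi_{E_j}\|^2\le16\big(|\omega_j|\ln(4m+2)+\ln(2/p)\big).$$

On this event, take any $f$ and the vector $b=b_\ell$ attached to its record. The sets $E_j$ are disjoint, so (17) and (18) give

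$$\|b-\xi\circ\bar{\mathbf f}\|^2\le144\big(2s\mu^{-2}\ln(4m+2)+s\ln(2/p)\big)\le\mu^2m.$$

Thus $\|b-\xi\circ\mathbf f\|\le6\mu\sqrt m$. By construction, $F(b)\le N2^\ell e^{9\theta^2m/2}$. The choice $\theta^2=2\ln(2Nm)/(9m)$ yields

$$\max_J|\langle b,a_J\rangle|\le\sqrt{18m\ln(2Nm)}.$$

Splitting $\xi\circ\mathbf f$ into $b$ and the remainder, we conclude that

$$Z'\le\sqrt{\frac{18s\ln(2Nm)}m}+\sup_{x\ge0}\Big(6\mu x-\frac\delta2x^2\Big)\le\frac\delta{16}+\frac{18\mu^2}\delta\le\frac\delta8.$$

This proves Lemma 1. ∎

**Proof of Lemma 2.** We follow the second moment method of [7]. Let $Y$ count the spaces $V$ for which $W_V$ misses the first batch. For independent uniform spaces $V,V'$, a union bound over independent $j$-tuples in $V$ gives

$$\mathbb P(\dim(V\cap V')\ge j)\le2^{j(2r-n+s)}.$$

If the intersection has dimension $j$, a uniform point misses both $W_V$ and $W_{V'}$ with probability $(1-1/Q)^2+(2^j-1)/Q^2$. The probability that the batch misses both sets thus exceeds the product of the separate probabilities by a factor of at most

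$$\exp\big(4m(2^j-1)/Q^2\big)\le e^{jn/2}.$$

Here we used $2^j-1\le jQ/r$ and (10). Consequently,

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\sum_{j=0}^r\big(2^{2r-n+s}e^{n/2}\big)^j=1+o(1),$$

and $Y>0$ with probability $1-o(1)$. ∎

**Proof of Lemma 3.** Put $\eta=s^{-1/2}$ and $\tau_j(w;\mathcal A)=\sqrt m\,T_j(w;\mathcal A)/j$. For a standard Gaussian $G$, let $\gamma(p)$ be the mean of $|G|$ conditioned on its upper tail of probability $p$. The function $\gamma$ is decreasing, $p\gamma(p)$ is increasing, and $\gamma(p)\sim\sqrt{2\ln(1/p)}$ as $p\to0$. We prove

$$\tau_j(b;\mathcal E^c)\le(1+\eta)\gamma(j/N), \tag{19}$$

$$\tau_j(w;S^c)\ge(1-O(\eta))\,\gamma(j/N)\|P_Hw\|, \tag{20}$$

with an absolute implied constant. These suffice for large $s$, since $\kappa^2\ge1/\ln s$.

With probability at least $1-m^{\sqrt n}2^{-n}=1-o(1)$, no nonempty set of at most $\sqrt n$ sample points has entrywise product equal to the all-ones vector. On this event, the entries of $a_J$, for uniform $J$, are $\lfloor\sqrt n\rfloor$-wise independent signs. Comparing second and fourth moments gives $\mathbb E_J|\langle w,a_J\rangle|\ge\|w\|/\sqrt3$ for all $w$. The indices in $S$ contribute at most $s\sqrt m\|w\|/N$ to this mean, so

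$$\tau_j(w;S^c)\ge\|w\|/2. \tag{21}$$

*Proof of (19).* Condition on $P$ and on the first $s$ coordinates of every sample point. This fixes $L$. For any fixed $b\in\mathbb R^m$ and any $J$, we claim that

$$\mathbb E\big[\mathbf 1\{J\notin\mathcal E\}e^{\langle b,a_J\rangle}\big]\le e^{\|b\|^2/2}.$$

This is trivial for $J\subset[s]$. Otherwise, condition also on the first batch. If $J\notin\mathcal E$, then $\chi_{J\setminus[s]}$ has mean zero on both $W_V$ and its complement. The second-batch entries of $a_J$ are then independent uniform signs. Integrate over them and drop the indicator. The first-batch entries are also independent uniform signs, because $P$ is independent of that batch. The claim follows.

Average the claim over $b=\sqrt{1-\eta}\,G_L$, where $G_L$ is a standard Gaussian vector in $L$. Markov's inequality shows that, with probability at least $0.95$,

$$\sum_{J\notin\mathcal E}\exp\big((1-\eta)\|P_La_J\|^2/2\big)\le KN,\qquad K=20\eta^{-(s+1)/2}.$$

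For every unit $b\in L$, Jensen's inequality now gives

$$\tau_j(b;\mathcal E^c)^2\le\frac{2\ln((K+1)N/j)}{1-\eta}.$$

This proves (19) when $j/N$ is below a constant $p_0(s)>0$.

For $j/N\ge p_0(s)$, note that $\|b\|_\infty=o(1)$ uniformly over unit $b\in L$. By limited independence, every fixed moment of $\langle b,a_J\rangle$ under uniform $J$ converges to the Gaussian moment, uniformly in $b$. These laws therefore converge to the Gaussian law in Wasserstein-1 distance. Hence $\tau_j(b;\mathcal E^c)\le\gamma(j/N)+o(1)$, which completes the proof of (19).

*Proof of (20).* Condition only on the first $s$ coordinates of the sample points. This fixes $H$. With probability $1-o(1)$ their empirical distribution is within $o(1)$ of uniform, and then every unit $b\in H$ satisfies

$$\|b\|_\infty^2\le1.1s/m,\qquad \sum_ib_i^4\le4/m.$$

Let $b$ range over an $\eta$-net of the unit sphere of $H$, of size bounded in terms of $s$. Let $p$ range over the numbers $(1-\eta)^i$ in $[N^{\eta-1},1]$. There are $O_s(n)$ pairs $(b,p)$. For each pair we construct a function $\psi$ of a uniform sign vector $a\in\{-1,1\}^m$, and a number $\theta\ge(1-2\eta)\gamma(p)$, such that

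$$|\psi|\le1/p,\qquad \mathbb E|\psi|\le1,\qquad \|\mathbb E[\psi(a)a]-\theta b\|\le\eta. \tag{22}$$

For small $p$, take $\theta=(1-\eta)\sqrt{2\ln(1/p)}$ and the Riesz product $\Pi(a)=\prod_i(1+\theta b_ia_i)$. Since $m\ge2sn$, we have $|\theta b_i|\le1$ and $\sum_i(\theta b_i)^4\le3\theta^2/s$. Thus $\Pi$ is a probability density under which $a$ has mean $\theta b$.

Put $\nu=\eta/2$. For $|x|\le1$,

$$\tfrac12\big((1+x)^{1+\nu}+(1-x)^{1+\nu}\big)\le1+\tfrac12\nu(1+\nu)x^2+\nu x^4.$$

Indeed, the nonconstant coefficients of the power series on the left are nonnegative and sum to $2^\nu-1\le\nu$. Using $6/s\le\eta/2$, we get

$$\mathbb E\Pi^{1+\nu}\le e^{\nu(1+\eta)\theta^2/2}\le p^{-\nu(1-\eta)},\qquad \mathbb E\big[\Pi\,\mathbf 1\{\Pi>1/p\}\big]\le p^{\eta^2/2}.$$

Set $\psi=\Pi\,\mathbf 1\{\Pi\le1/p\}$. For unit $w$ we have $\mathbb E[\Pi\langle w,a\rangle^2]\le1+\theta^2$. By Cauchy–Schwarz, the norm in (22) is at most $p^{\eta^2/4}\sqrt{1+\theta^2}$. All the requirements therefore hold when $p$ is below a constant $p_1(s)>0$.

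For each of the finitely many remaining $p$, choose a smooth compactly supported $\phi$ with

$$|\phi|\le1/p,\qquad \mathbb E|\phi(G)|<1,\qquad \theta:=\mathbb E[G\phi(G)]=\mathbb E\phi'(G)\ge(1-2\eta)\gamma(p).$$

Such a function is obtained by smoothing $1/p$ times the signed indicator of the Gaussian tail. Set $\psi(a)=\phi(\langle b,a\rangle)$. Taylor's formula gives $\mathbb E[\psi a_i]=b_i\mathbb E\phi'(\langle b,a\rangle)+O_s(b_i^2)$. The central limit theorem now gives (22) for large $n$.

We transfer (22) to the columns of $\Phi$ using pairwise independence, the observation underlying [1]. For $J\not\subset[s]$, the column $a_J$ is uniform. Two such columns are independent unless their index sets agree outside $[s]$. Hence

$$\frac1N\sum_{J\not\subset[s]}\psi(a_J)a_J\qquad\text{and}\qquad\frac1N\sum_{J\not\subset[s]}|\psi(a_J)|$$

each have total variance at most $2^sm/(pN)\le2^smN^{-\eta}$. Their means are $1-2^{s-n}$ times $\mathbb E[\psi a]$ and $\mathbb E|\psi|$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ they are within $\eta$ of $\mathbb E[\psi a]$ and $\mathbb E|\psi|$ for all pairs $(b,p)$.

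For $j\le pN$, the weights $|\psi(a_J)|/N$ are at most $1/j$ and sum to at most $1+\eta$. Therefore, for every $w$,

$$(1+\eta)\,\tau_j(w;S^c)\ge\theta\langle w,b\rangle-2\eta\|w\|.$$

Choose $b$ in the net with $\langle w,b\rangle\ge(1-\eta)\|P_Hw\|$. By (21),

$$(1+5\eta)\,\tau_j(w;S^c)\ge(1-2\eta)(1-\eta)\,\gamma(p)\|P_Hw\|.$$

Finally, take the smallest grid point $p\ge j/N$. Then $\gamma(p)\ge(1-\eta)\gamma(j/N)$. If $j/N\ge(1-\eta)p$, this follows from the monotonicity of $p\gamma(p)$. Otherwise $p$ is the last grid point, and $\gamma(p)/\gamma(1/N)\to\sqrt{1-\eta}$. This proves (20) and Lemma 3. ∎
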